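# On the Number of Rounds Needed to Reach Equilibrium in Socially Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Mansour and Nadav proved that no-regret play converges to Nash equilibrium in socially concave games. For $n$ equally weighted players who use gradient ascent, their theorem gives an $\epsilon$-Nash equilibrium after $O(n^2/\epsilon^2)$ rounds. We ask how far this can be improved in smooth games, where each player's gradient is bounded and is Lipschitz in the largest change of any one action.

For gradient ascent the bound is tight, whatever common sequence of learning rates is used. For arbitrary distributed dynamics we prove a lower bound of $\Omega(\epsilon^{-1}\log n)$ rounds, when $\epsilon\le 1/50$ and $n\ge\epsilon^{-2}$. We show that a slightly damped gradient ascent attains this dependence on $n$, so the optimal number of rounds is $\Theta(\log n)$ for every fixed small $\epsilon$. A second procedure matches the lower bound in both parameters, up to a factor of $O(\log(1/\epsilon)+\log\log n)$. Both upper bounds extend to unequal and unknown weights, with $n$ replaced by the reciprocal of the smallest weight.

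## 1 Introduction

A convergence theorem justifies an equilibrium as a prediction only if the players can afford to wait for it. In markets and communication networks the number of players is large, so the growth of the waiting time with the population matters. There are two questions here. The first is how long a given natural behavior takes to reach an equilibrium. The second is how long any behavior must take, when each player sees only her own payoffs.

Socially concave games, introduced by Even-Dar, Mansour and Nadav [7], are a natural place to ask both. In these games a weighted sum of the utilities is concave, and each utility is convex in the actions of the other players. The class contains linear Cournot competition, linear resource allocation games and zero-sum polymatrix games. The main theorem of [7] converts regret into distance from equilibrium, and loses a factor $1/\lambda_{\min}\ge n$, where $\lambda_{\min}$ is the smallest weight. With equal weights and Zinkevich's gradient ascent procedure GIGA [20], every player has average regret $\epsilon$ after $O(1/\epsilon^2)$ rounds. An $\epsilon$-Nash equilibrium is guaranteed only after $O(n^2/\epsilon^2)$ rounds.

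Later work gave faster rates under further assumptions. When the joint gradient is Lipschitz in the Euclidean norm, optimistic procedures keep the sum of the regrets bounded in time [16, 18], which gives $O(n/\epsilon)$ rounds. Cai and Zheng [5] obtained a rate of $1/t$ for the last iterate in monotone games under the same assumption. The result closest to ours is that of Ao, Cen and Chi [1], who studied a regularized optimistic procedure in zero-sum polymatrix games. Their Theorem 1 gives $O(\epsilon^{-1}\log(n/\epsilon))$ rounds when the degrees, payoffs and numbers of actions are bounded. In continuous time, Ghosh [10] showed that best response dynamics with equal speeds decreases the weighted Nash gap exponentially in socially concave games. On the other side, the lower bounds for saddle point problems [12, 14, 19] measure the error of the profile as a whole. They do not show that a fixed accuracy for each player takes longer in a larger population.

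In this work we answer both questions for smooth games. Our main theorem shows that every distributed dynamics needs $\Omega(\epsilon^{-1}\log(\epsilon n))$ rounds, and that GIGA with a small damping term needs only $O(\epsilon^{-2}\log(2/(\epsilon\lambda_{\min})))$. For fixed small $\epsilon$, the optimal time is therefore $\Theta(\log(1/\lambda_{\min}))$. The lower bound also shows that the bound of [1] is optimal up to a constant factor when $n\ge\epsilon^{-2}$.

Without damping the picture is different. We show that GIGA needs $\Omega(n^2/\epsilon^2)$ rounds for every common sequence of learning rates, so the bound of [7] is tight in both parameters. The factor $n$ also persists for the average play of optimistic gradient ascent. We then give a procedure that needs $O(K\log K)$ rounds, where $K=O(\epsilon^{-1}\log(2/(\epsilon\lambda_{\min})))$. We do not know whether the factor $\log K$ is necessary. Finally, we extend the lower bound to deterministic centralized dynamics. Unlike the theorem of [7], our upper bounds require smoothness, and they require all players to use the same procedure.

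Several of our tools are borrowed. The general lower bounds combine bilinear chains and adversarial choices of directions [12, 14, 19] with a locality argument [11]. The new feature is a chain that corrects an error of $\epsilon$ at every player. The bound for GIGA uses the outward drift of discrete learning in zero-sum games (see [2]). Damping is the classical Tikhonov regularization [3]. Its usual analysis, like the non-Euclidean theory of [6], needs monotonicity and smoothness in the same norm. Here they hold in different norms, and we connect them by a truncation argument modeled on the Marcinkiewicz interpolation theorem (see [4]).

The main theorem is proved in Section 3, and the remaining proofs appear in the appendix.

## 2 Model

A game has players $N=\{1,\dots,n\}$, action sets $S_i\subset\mathbb R^{m_i}$ and utilities $u_i:S\to\mathbb R$, where $S=\prod_i S_i$. Each $S_i$ is compact and convex, has nonempty interior, and lies in the Euclidean unit ball. Each $u_i$ is twice continuously differentiable on a neighborhood of $S$. A profile $x$ is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if $u_i(y,x_{-i})\le u_i(x)+\epsilon$ for all $i$ and all $y\in S_i$.

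**Definition 2.1** ([7])**.** *A game is* socially concave *with weights $\lambda_i>0$, $\sum_i\lambda_i=1$, if:*

*A1. The function $\sum_i\lambda_iu_i(x)$ is concave in $x$.*

*A2. For every $i$ and $x_i$, the function $u_i(x_i,x_{-i})$ is convex in $x_{-i}$.*

Let $\lambda_{\min}=\min_i\lambda_i$, and write $|\cdot|$ for the Euclidean norm. For $v=(v_i)_{i\in N}$ and $w=(w_i)_{i\in N}$, with $v_i,w_i\in\mathbb R^{m_i}$, define
$$\langle v,w\rangle=\sum_i\lambda_i\,v_i\cdot w_i,\qquad \|v\|_p=\Big(\sum_i\lambda_i|v_i|^p\Big)^{1/p},\qquad \|v\|_\infty=\max_i|v_i|.$$
For $p\ge2$ we have
$$\|v\|_p\le\|v\|_\infty\le\lambda_{\min}^{-1/2}\|v\|_p.\tag{2.1}$$
The Euclidean projection $\Pi$ onto $S$ acts on each player separately, so it is nonexpansive in all these norms. Let $F_i(x)=-\nabla_{x_i}u_i(x)$ and $F=(F_i)_{i\in N}$.

**Definition 2.2.** *A game is* smooth *if $\|F(x)\|_\infty\le1$ and $\|F(x)-F(y)\|_\infty\le\|x-y\|_\infty$ for all $x,y\in S$.*

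This is a condition on each player's own gradient, and it does not involve the weights. If it holds with a constant $L$ in place of $1$, we divide the utilities by $L$ and replace $\epsilon$ by $\epsilon/L$.

Let $\operatorname{gap}(x)=\max_i\max_{y\in S_i}F_i(x)\cdot(x_i-y)$. Part (a) of the next lemma is known [9].

**Lemma 2.3.** *In a smooth socially concave game, for all $x,y\in S$:*

*(a) $\langle F(x)-F(y),x-y\rangle\ge0$.*

*(b) The profile $x$ is a $\operatorname{gap}(x)$-NE, and $|\operatorname{gap}(x)-\operatorname{gap}(y)|\le3\|x-y\|_\infty$.*

For $s>0$, let $\operatorname{sh}_s(v)$ be the vector whose $i$-th component has the direction of $v_i$ and length $(|v_i|-s)_+$. Note that $\|\operatorname{sh}_s(v)-v\|_\infty\le s$.

**Distributed dynamics.** In round $t$, player $i$ chooses $x_i^t$ and then observes the function $u_i(\cdot,x_{-i}^t)$, as in [7]. She may also know $n$, $\epsilon$, the weights and her own utility function, and the players may share random bits. After $T$ rounds each player names an action, and the resulting profile is the *output*. Two examples are the last profile $x^T$ and the average $\hat x^T=\frac1T\sum_{t\le T}x^t$.

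**Gradient ascent.** GIGA with common learning rates $\eta^t$ is the dynamics $x^{t+1}=\Pi(x^t-\eta^tF(x^t))$. Theorem 3.1 of [7] states that if each player $j$ has external regret at most $\mathcal R_j(t)$, then $\hat x^t$ is an $\epsilon$-NE for $\epsilon=\lambda_{\min}^{-1}\sum_j\lambda_j\mathcal R_j(t)/t$. For equal weights and $\eta^t=1/\sqrt t$, this is $O(n/\sqrt t)$.

**Definition 2.4.** Damped GIGA *with rate $\eta\in(0,1/12]$ is the dynamics*
$$x^{t+1}=\Pi\big(\beta\,(x^t-\eta F(x^t))\big),\qquad \beta=1-32\eta^2.$$

## 3 Main Result

We show that, at a fixed accuracy, a logarithmic number of rounds is both necessary and sufficient.

**Theorem 3.1** (Main Theorem)**.**

*(i) Let $0<\epsilon\le1/50$, $n\ge1/\epsilon$ and $T\le\frac{\log_2(\epsilon n)}{100\epsilon}$. For every distributed dynamics there is a smooth $n$-player socially concave game with equal weights in which the output after $T$ rounds is an $\epsilon$-NE with probability at most $1/2$.*

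*(ii) Let $0<\epsilon\le1$, and let all players in a smooth socially concave game use damped GIGA with $\eta=\epsilon/24$, from any initial profile. Then $x^t$ is an $\epsilon$-NE for every*
$$t>T_0=\Big\lceil\frac{36}{\epsilon^2}\ln\frac{12}{\epsilon\sqrt{\lambda_{\min}}}\Big\rceil,$$
*and $\hat x^t$ is a $2\epsilon$-NE for every $t\ge6T_0/\epsilon$.*

*Proof.* Steps I–III prove (i), and Steps IV–VI prove (ii).

**Step I:** *Two games on a tree.*

Let
$$\ell=\lfloor1/(50\epsilon)\rfloor,\qquad\rho=2^{1/\ell},\qquad h=\lceil\log_2(\epsilon n)\rceil+3,\qquad D=\ell h.$$
Since $\ell\ge1/(100\epsilon)$, we have $D\ge T+3$. Build a rooted tree of depth $D$, in which a vertex at depth $j<D$ has two children if $\ell$ divides $j+1$, and one child otherwise. The number of vertices is $\ell(2^h-1)+2^h\le2\ell\cdot16\epsilon n\le n$. The vertices are players, the remaining players have utility zero, and all action sets are $[-1,1]$.

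Let $w_j=\rho^{\,j\bmod\ell}/8$, and give weight $w_j$ to each edge between depths $j-1$ and $j$. The edges from a vertex at depth $j<D$ to its children then have total weight $\rho w_j\le1/4$.

Fix a sign $\sigma\in\{-1,1\}$. Put $a_v=\sigma$ if $v$ is a leaf, and $a_v=x_v$ otherwise. In the game $\Gamma^\sigma$, a vertex $v$ at depth $j$ has utility
$$u_v(x)=a_vc_v,\qquad c_v=w_{j+1}\sum_{v'\text{ child of }v}a_{v'}-w_j\,a_{\operatorname{parent}(v)},$$
where the last term is absent at the root. Each edge contributes opposite amounts to its two ends, so the utilities sum to zero. Each $u_v$ is affine in $x_{-v}$. Hence $\Gamma^\sigma$ is socially concave with equal weights. It is smooth because the edges at a vertex have total weight at most $1/2$.

**Step II:** *In every $\epsilon$-NE of $\Gamma^\sigma$ we have $\sigma x_{\rm root}\ge1/2$.*

Negating $\sigma$ and all the actions preserves the utilities, so assume that $\sigma=1$. Call $v$ *high* if $a_v\ge1/2$. We show, by induction from the leaves, that every vertex is high or has a high parent. The leaves are high.

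Suppose that the claim holds for the children of a vertex $v$ at depth $j<D$, but fails for $v$. Since $v$ is not high, all its children are. Since $v$ has no high parent,
$$c_v\ge\frac{(\rho-1)w_j}{2}\ge\frac{\ln2}{16\ell}>2\epsilon.$$
By playing $1$, the vertex $v$ gains $(1-x_v)c_v>\epsilon$, a contradiction. The root has no parent, so it is high.

**Step III:** *The output of the root does not depend on $\sigma$.*

Fix the random bits. A vertex at depth at most $D-2$ has the same utility function in both games, and her observations are determined by the actions of her neighbors. By induction on $t$, a vertex at depth $j$ chooses the same action in round $t$ of both games whenever $j+t<D$.

Regard the output as the action in round $T+1<D$. The root then has the same output in both games. By Step II, the output is an $\epsilon$-NE in at most one of them. Averaging over the random bits proves (i).

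**Step IV:** *Let $J$ be a linear map with $\langle Jv,v\rangle\ge0$ and $\|Jv\|_\infty\le\|v\|_\infty$ for all $v$. Let $p>2$ and $\theta=1-2/p$. Then every $v$, with $g=Jv/2$, satisfies*
$$\sum_i\lambda_i|v_i|^{p-2}\,v_i\cdot g_i\ \ge\ \theta\big(\|g\|_p^p-\|v\|_p^p\big).\tag{3.1}$$

Fix $s>0$ and let $a=\operatorname{sh}_s(v)$. Let $b_i=g_i/|g_i|$ if $|g_i|>s$, and $b_i=0$ otherwise. Since $\|(a-sb)-v\|_\infty\le2s$, we have $\frac12J(a-sb)=g+e$ with $\|e\|_\infty\le s$. Therefore
$$0\le\langle g+e,\,a-sb\rangle\le\sum_i\lambda_i\Big[\frac{g_i\cdot v_i}{|v_i|}(|v_i|-s)_++s(|v_i|-s)_+-s(|g_i|-s)_+\Big],$$
where the first term is zero if $v_i=0$. Multiply by $(p-1)(p-2)s^{p-3}$ and integrate over $s>0$. For $r\ge0$,
$$\int_0^\infty s^{p-3}(r-s)_+\,ds=\frac{r^{p-1}}{(p-1)(p-2)},\qquad\int_0^\infty s^{p-2}(r-s)_+\,ds=\frac{r^p}{p(p-1)}.$$
The three terms become $|v_i|^{p-2}v_i\cdot g_i$, $\theta|v_i|^p$ and $-\theta|g_i|^p$, which gives (3.1).

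**Step V:** *Let $\theta=4\eta\le1/3$ and $p=2/(1-\theta)\in(2,3]$. One round of damped GIGA is a contraction in $\|\cdot\|_p$, with factor $1-\theta^2$.*

By continuity it suffices to consider $x,y$ in the interior of $S$. Let $v=x-y$, and let $J$ be the average of the Jacobian of $F$ over the segment from $y$ to $x$, so that $F(x)-F(y)=Jv$. By Lemma 2.3(a) and smoothness, the Jacobian at each interior point satisfies the hypotheses of Step IV. Hence so does $J$.

Put $g=Jv/2$ and $\tau=\theta/2$, so that $\eta Jv=\tau g$. The Hessian of $|\cdot|^p$ at $z$ has norm $p(p-1)|z|^{p-2}$. Taylor's theorem gives
$$\begin{aligned}|v_i-\tau g_i|^p&\le|v_i|^p-p\tau|v_i|^{p-2}v_i\cdot g_i+\tfrac{p(p-1)}2\tau^2|g_i|^2(|v_i|+|g_i|)^{p-2}\\&\le|v_i|^p-p\tau|v_i|^{p-2}v_i\cdot g_i+2p\tau^2\big(|v_i|^p+|g_i|^p\big),\end{aligned}$$
where the second line uses $p\le3$. Summing with the weights $\lambda_i$ and applying (3.1),
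$$\|v-\eta Jv\|_p^p\le\|v\|_p^p+\frac{p\theta^2}2\big(\|v\|_p^p-\|g\|_p^p\big)+\frac{p\theta^2}2\big(\|v\|_p^p+\|g\|_p^p\big)=(1+p\theta^2)\|v\|_p^p.$$
Thus $\|v-\eta Jv\|_p\le(1+\theta^2)\|v\|_p$. The claim follows, since $\Pi$ is nonexpansive and $\beta(1+\theta^2)=(1-2\theta^2)(1+\theta^2)\le1-\theta^2$.

**Step VI:** *The fixed point is an approximate equilibrium, and it is approached quickly.*

Let $x^*$ be the fixed point of the contraction. For $y\in S_i$, the optimality condition of the projection gives
$$\beta\eta\,F_i(x^*)\cdot(x_i^*-y)\le(1-\beta)\,x_i^*\cdot(y-x_i^*)\le\frac{1-\beta}4=8\eta^2.$$
Since $\beta\ge7/9$, we get $\operatorname{gap}(x^*)\le12\eta$. By Step V and (2.1),
$$\|x^t-x^*\|_\infty\le2\lambda_{\min}^{-1/2}e^{-16\eta^2(t-1)}.\tag{3.2}$$
For $\eta=\epsilon/24$ and $t>T_0$ this is at most $\epsilon/6$, and Lemma 2.3(b) gives $\operatorname{gap}(x^t)\le\epsilon$. Moreover, $\|\hat x^t-x^*\|_\infty\le\epsilon/6+2T_0/t$, so $\operatorname{gap}(\hat x^t)\le\epsilon+6T_0/t$. This proves (ii). $\square$

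The theorem has three consequences. First, fix $\epsilon\le1/50$ and consider the smooth socially concave games with $\lambda_{\min}\ge\lambda$. Taking $n=\lfloor1/\lambda\rfloor$ in (i) shows that the optimal number of rounds for this class is $\Theta(\log(1/\lambda))$ as $\lambda\to0$. The players need to know neither $n$ nor the weights to attain it.

Second, $\Gamma^\sigma$ is the mixed extension of a zero-sum polymatrix game with two actions per player and maximum degree three. Together with the upper bound of [1], part (i) shows that the optimal number of rounds for such games, with bounded payoffs, is $\Theta(\epsilon^{-1}\log n)$ when $n\ge\epsilon^{-2}$.

Third, damping costs little in regret. Damped GIGA is gradient ascent with rate $\beta\eta$ on the payoffs $u_i-\mu|x_i|^2/2$, where $\mu=32\eta/\beta$. By the standard bound for a fixed rate [20], its regret against arbitrary opponents is at most
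$$\frac2{\beta\eta}+\frac{\beta\eta(1+\mu)^2T}2+\frac{\mu T}2=O(1/\eta+\eta T).$$
Suppose that $T$ and $\lambda_{\min}$ are known, that $T\ge2$, and that $\eta=\frac14\sqrt{\ln(T/\lambda_{\min})/T}$ is at most $1/12$. With this rate the regret is $O(\sqrt{T\ln(T/\lambda_{\min})})$, and (3.2) shows that $x^T$ is an $O(\sqrt{\ln(T/\lambda_{\min})/T})$-NE.

**Remark:** Smoothness does not bound the Lipschitz constant of $F$ in $\|\cdot\|_2$, which is why Step V uses $p>2$. For example, take $\lambda_i\propto4^{-i}$ and $u_i=-\frac14x_i^2-\frac12x_i\sum_{j>i}2^{i-j}x_j$ on $[-1,1]^n$. Then $\sum_i4^{-i}u_i=-\frac14(\sum_i2^{-i}x_i)^2$, and the game is smooth and socially concave. In the coordinates $2^{-i}x_i$, the map $2F$ is the triangular all-ones matrix, whose norm is $\Theta(n)$.

## 4 Gradient Ascent without Damping

In this section we show that the factor $n$ in the bound of [7] describes the actual behavior of gradient ascent. Our games consist of many pairs of players who circle their equilibrium, and one observer who profits from the circling. The observer is only one player in $n$, so social concavity forces only a very weak pull toward the equilibrium.

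**Definition 4.1.** *Let $n\ge3$ and $m=\lfloor(n-1)/2\rfloor$. Let $\omega,\gamma\in(0,1/2]$, and assume that $\kappa=\gamma m/18\le1/5$. The* observer game *has $m$ pairs of players with actions $x_j,y_j\in[-1,1]$, and an observer with action $z\in[0,1]$. Their utilities are, respectively,*
$$\omega x_jy_j-\frac\gamma2x_j^2,\qquad-\omega x_jy_j-\frac\gamma2y_j^2,\qquad\kappa\Big(zQ-\frac{z^2}4\Big),\quad\text{where }Q=\frac1m\sum_{j=1}^m(x_j^2+y_j^2).$$
*If $n$ is even, the remaining player has utility zero.*

**Lemma 4.2.** *The observer game is smooth, and it is socially concave with equal weights.*

**Theorem 4.3.** *Let $n\ge3$ and $0<\epsilon\le1/1000$. There are an observer game and an initial profile such that, for every common sequence of nonnegative learning rates and every $t\le(n/(1500\epsilon))^2$, neither the profile $x^t$ nor the average $\hat x^t$ of GIGA is an $\epsilon$-NE.*

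In particular, for every $t\ge n^2$ there is a game in which the average is not an $n/(1500\sqrt t)$-NE. This matches the bound $O(n/\sqrt t)$ of [7]. At a fixed accuracy, the factor $\beta$ in Definition 2.4 thus reduces the number of rounds from $\Theta(n^2)$ to $\Theta(\log n)$.

### 4.1 Optimistic gradient ascent

Optimistic gradient ascent [16] starts from $x^1=\tilde x^1$ and sets
$$\tilde x^{t+1}=\Pi(\tilde x^t-\eta F(x^t)),\qquad x^{t+1}=\Pi(\tilde x^{t+1}-\eta F(x^t)).$$
Suppose that the weights are equal, $F$ has Euclidean Lipschitz constant $O(1)$, and $\eta$ is a small constant. Then the sum of the regrets is $O(n)$ [16, 18], and the argument of [7] shows that $\hat x^t$ is an $O(n/t)$-NE. Observer games satisfy these assumptions, and the factor $n$ is again necessary.

**Theorem 4.4.** *There is an absolute constant $t_0$ with the following property. For every $n\ge3$, $\eta\in(0,1]$ and $t\ge\max\{t_0,n,13/\eta\}$, there are an observer game and an initial profile for which the average $\hat x^t$ of optimistic gradient ascent is not an $n/(6000t)$-NE.*

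## 5 The Dependence on the Accuracy

The two bounds of Theorem 3.1 differ by a factor of about $1/\epsilon$. We now reduce this factor to a logarithm. The procedure computes proximal steps by repeated play. This idea comes from the conceptual prox method [13] and from clairvoyant learning [15, 8], and we use the precision schedule of [8].

A direct analysis would need each proximal step to have precision about $\sqrt{\lambda_{\min}}$, at the cost of a second factor $\log(1/\lambda_{\min})$. To avoid this, each player shortens her move by the largest error that it could contain.

**Definition 5.1** (Phased gradient ascent)**.** *Let $G(x)=F(x)+\epsilon x$, $\delta=\epsilon/100$ and $\delta_k=\delta/(k+1)^2$. Choose any $z^0=w^{-1}\in S$. Phase $k=0,1,\dots$ starts from $y=w^{k-1}$ and lasts $\lceil\log_2(2/\delta_k)\rceil$ rounds. In each round the players play $y$, and then replace it by $\Pi(z^k-G(y)/4)$. The final value of $y$ is $w^k$. The players set $z^1=w^0$ and, for $k\ge1$,*
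$$z^{k+1}=z^k+\operatorname{sh}_{\delta_k+\delta_{k-1}}(w^k-w^{k-1}).$$

Each player uses only $\epsilon$ and her own gradients.

**Theorem 5.2.** *Let $0<\epsilon\le1$ and $K=\big\lceil\frac5\epsilon\ln\frac{200}{\epsilon\sqrt{\lambda_{\min}}}\big\rceil$. If all players in a smooth socially concave game use phased gradient ascent, then after $O(K\log K)$ rounds every profile that they play is an $\epsilon$-NE.*

For equal weights, $\epsilon\le1/50$ and $n\ge\epsilon^{-2}$, the lower bound of Theorem 3.1 is $\Omega(K)$.

**Remark:** Both upper bounds use social concavity only through Lemma 2.3. They therefore hold in every smooth concave game that is monotone for some positive weights. This includes the smooth games that satisfy Rosen's diagonal strict concavity [17].

## 6 Centralized Dynamics

In the games of Theorem 3.1, information travels slowly through the tree. One might hope to do better by pooling the observations. In a *centralized dynamics*, a coordinator chooses $x^t$, observes all the functions $u_i(\cdot,x^t_{-i})$, and names the output. For a deterministic coordinator the lower bound keeps its order.

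**Theorem 6.1.** *Let $0<\epsilon\le1/50$, $n\ge\epsilon^{-3}$ and $T<\lfloor\ln n/(100\epsilon)\rfloor$. For every deterministic centralized dynamics there is a smooth $n$-player socially concave game with equal weights in which the output after $T$ rounds is not an $\epsilon$-NE.*

## A Proof from Section 2

*Proof of Lemma 2.3.* The function $\lambda_iu_i=\sum_j\lambda_ju_j-\sum_{j\ne i}\lambda_ju_j$ is concave in $x_i$, by A1 and A2. Hence
$$\Psi(x,y)=\sum_i\lambda_i\big(u_i(y_i,x_{-i})-u_i(x)\big)$$
is concave in $y$. It is also convex in $x$, and it vanishes when $x=y$. Comparing $\Psi$ with its tangents at $(y,y)$ and at $(x,x)$ gives
$$\langle F(y),x-y\rangle\le\Psi(x,y)\le\langle F(x),x-y\rangle,$$
which proves (a).

For $z\in S_i$, concavity gives $u_i(z,x_{-i})-u_i(x)\le F_i(x)\cdot(x_i-z)$. Also,
$$|F_i(x)\cdot(x_i-z)-F_i(y)\cdot(y_i-z)|\le2|F_i(x)-F_i(y)|+|x_i-y_i|\le3\|x-y\|_\infty.$$
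These two inequalities prove (b). $\square$

## B Proofs from Section 4

We identify $(x_j,y_j)$ with the complex number $w_j=x_j+\mathrm iy_j$. The two players' own gradients then form the number $-(\gamma+\mathrm i\omega)w_j$. The observer's gradient is $\kappa(Q-z/2)$, so once she is at $z=1$ she stays there as long as $Q\ge1/2$. At a profile with $z=1$ and $Q<1/8$, switching to $z=0$ gains her
$$\kappa(1/4-Q)>\kappa/8.\tag{B.1}$$
Note also that $m\ge n/4$.

*Proof of Lemma 4.2.* The utility of a paired player is affine in the actions of the others. The observer's utility is convex in them because $z\ge0$. This gives A2.

The sum of the utilities is $\frac\kappa m\sum_j\big[(z-9)|w_j|^2-z^2/4\big]$. Since $z\le1$ and $|w_j|\le\sqrt2$, the second derivative of the $j$-th bracket in a direction $(v,r)\in\mathbb R^2\times\mathbb R$ is
$$2(z-9)|v|^2+4r\,w_j\cdot v-\frac{r^2}2\le-\Big(4|v|-\frac{|r|}{\sqrt2}\Big)^2\le0.$$
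This gives A1.

The gradient of a paired player has size and Lipschitz constant at most $\omega+\gamma\le1$. For the observer they are at most $2\kappa$ and $9\kappa/2$, both less than $1$. $\square$

*Proof of Theorem 4.3.* Take $\omega=1/2$ and $\gamma=144\epsilon/m$, so that $\kappa=8\epsilon$. Start from $z=1$ and $w_j=1$ for all $j$.

**Step I:** *No profile with $z=1$ is an $\epsilon$-NE.*

The utilities of a pair sum to at most $0$. By deviating to the better endpoint, its two players can obtain $|y_j|/2-\gamma/2$ and $|x_j|/2-\gamma/2$, respectively. In an $\epsilon$-NE we therefore have $|x_j|+|y_j|\le4\epsilon+2\gamma\le0.292$ for all $j$, and so $Q<1/8$. If $z=1$, then by (B.1) the observer gains more than $\epsilon$.

**Step II:** *The observer plays $z=1$ in every round $t\le1/(6\gamma^2)$.*

For every learning rate $\eta$, we have $1=(1-\eta\gamma)+2\gamma\cdot\eta/2$. The Cauchy–Schwarz inequality gives
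$$|1-\eta(\gamma+\mathrm i/2)|^2=(1-\eta\gamma)^2+\frac{\eta^2}4\ge\frac1{1+4\gamma^2}.$$
If the projection onto $[-1,1]^2$ moves a point, the result has modulus at least $1$. Hence
$$|w_j^{t+1}|^2\ge\min\Big\{1,\frac{|w_j^t|^2}{1+4\gamma^2}\Big\}.$$
For $t\le1/(6\gamma^2)$, induction gives $|w_j^t|^2\ge e^{-4\gamma^2t}\ge e^{-2/3}>1/2$. So $Q>1/2$ in these rounds, and the observer does not move.

Finally, $\gamma\le576\epsilon/n$ implies $1/(6\gamma^2)\ge(n/(1500\epsilon))^2$. Up to that time both the current and the average action of the observer equal $1$, and Step I applies. $\square$

*Proof of Theorem 4.4.* Take $\gamma=1/(10t)$ and $\omega=2\pi/(\eta t)\le1/2$. Then $n/(720t)\le\kappa\le1/5$. Start from $z=1$ and $w_j=0.9$ for all $j$. All pairs move identically, so we drop the index $j$. All implied constants below are absolute.

Let $\zeta=\eta(\gamma+\mathrm i\omega)=(\eta/10+2\pi\mathrm i)/t$, and let $r^s=0.9\,e^{-\zeta(s-1)}$, which lies in the square. Since $|w^s-\tilde w^s|\le\sqrt2|\zeta|$, we have
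$$\tilde w^{s+1}=\Pi\big(e^{-\zeta}\tilde w^s+O(t^{-2})\big).$$
The projection is nonexpansive and $|e^{-\zeta}|\le1$, so $|\tilde w^s-r^s|$ grows by $O(t^{-2})$ per round. Hence $w^s=r^s+O(1/t)$ for all $s\le t$.

For $s\le t$ we have $|r^s|\ge0.9e^{-0.1}>0.8$. If $t_0$ is large enough, then $Q\ge1/2$ in all these rounds, and the observer stays at $1$. On the other hand,
$$|\hat w^t|=0.9\,\Big|\int_0^1e^{-(\eta/10+2\pi\mathrm i)\tau}\,d\tau\Big|+O(1/t)\le\frac{0.09}{2\pi}+O(1/t).$$
For large $t_0$, the average profile therefore has $z=1$ and $Q<1/8$. By (B.1), the observer gains more than $\kappa/8>n/(6000t)$. $\square$

## C Proof from Section 5

*Proof of Theorem 5.2.* For every $z$, the map $y\mapsto\Pi(z-G(y)/4)$ is a contraction of $S$ in $\|\cdot\|_\infty$, with factor $1/2$. Let $R(z)$ be its fixed point. The length of phase $k$ ensures that
$$\|w^k-R(z^k)\|_\infty\le\delta_k.\tag{C.1}$$

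**Step I:** *With $q=1/(1+\epsilon/4)$, we have*
$$\|R(z)-R(z')\|_2\le q\|z-z'\|_2,\qquad\operatorname{gap}(R(z))\le\epsilon/4+8\|z-R(z)\|_\infty.$$

Write $r=R(z)$ and $r'=R(z')$. The optimality condition of the projection is
$$G_i(r)\cdot(r_i-y)\le4(z_i-r_i)\cdot(r_i-y)\qquad\text{for all }y\in S_i.\tag{C.2}$$
Take $y=r'_i$, add the corresponding inequality for $r'$, and sum with the weights $\lambda_i$. By Lemma 2.3(a),
$$\epsilon\|r-r'\|_2^2\le\langle G(r)-G(r'),r-r'\rangle\le4\langle z-z',r-r'\rangle-4\|r-r'\|_2^2.$$
The first bound follows by Cauchy–Schwarz. The second follows from (C.2), since $|r_i-y|\le2$ and $\epsilon\,r_i\cdot(y-r_i)\le\epsilon/4$.

**Step II:** *Let $d^k=z^{k+1}-z^k$. For $k\ge K$, both $\|d^k\|_\infty$ and $\|R(z^k)-R(z^{k-1})\|_\infty$ are at most $\delta$.*

By (C.1), for every player $i$ and every $k\ge1$,
$$|d_i^k|=\big(|w_i^k-w_i^{k-1}|-\delta_k-\delta_{k-1}\big)_+\le|R(z^k)_i-R(z^{k-1})_i|.$$
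Since $\|d^0\|_2\le2$, Step I and induction give
$$\|d^k\|_2\le\|R(z^k)-R(z^{k-1})\|_2\le q\|d^{k-1}\|_2\le2q^k.$$
The claim follows from (2.1), the inequality $q\le e^{-\epsilon/5}$, and the choice of $K$.

**Step III:** *Every profile played in a phase $k\ge K$ is an $\epsilon$-NE.*

Since $z^1=w^0$,
$$\|z^{k+1}-w^k\|_\infty=\Big\|\sum_{j=1}^k\big(d^j-(w^j-w^{j-1})\big)\Big\|_\infty\le2\sum_{j\ge0}\delta_j\le4\delta.$$
Together with Step II and (C.1), this gives $\|z^k-R(z^k)\|_\infty\le6\delta$. By Step I, $\operatorname{gap}(R(z^k))\le\epsilon/4+48\delta$.

Phase $k$ starts at $w^{k-1}$, which is within $2\delta$ of $R(z^k)$ by Step II and (C.1). Later profiles of the phase are closer still. By Lemma 2.3(b), each of them has gap at most $\epsilon/4+54\delta<\epsilon$.

The first $K$ phases take at most $K\lceil\log_2(200K^2/\epsilon)\rceil$ rounds. This is $O(K\log K)$, since $K\ge1/\epsilon$. $\square$

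## D Proof from Section 6

*Proof of Theorem 6.1.* Let $H=\lfloor\ln n/(100\epsilon)\rfloor$ and $\rho=1+24\epsilon\le2$.

**Step I:** *A family of layered games.*

Take disjoint groups of players $V_1,\dots,V_H$, with sizes $n_H=4H$ and $n_{k-1}=\lceil\rho n_k\rceil$. By induction, $n_{H-j}\le\rho^j(4H+j)$, so the groups contain at most $5H^2\rho^H$ players. This is at most $n$, because $\rho^H\le n^{0.24}$, $\epsilon^{-2}\le n^{2/3}$ and $(\ln n)^2\le100n^{0.08}$. The remaining players have utility zero, and all action sets are $[-1,1]$.

Let $\rho_1=2$, and let $\rho_k=n_{k-1}/n_k\in[\rho,2]$ for $k\ge2$. Given coefficients $s_i\in[-1,1]$, define
$$a_k(x)=\frac1{n_k}\sum_{i\in V_k}s_ix_i,\qquad a_0=1,\qquad a_{H+1}=0,\qquad c_k=\rho_ka_{k-1}-a_{k+1}.$$
A player $i\in V_k$ has utility $u_i(x)=s_ix_ic_k(x)/3$. The game is smooth, and each $u_i$ is affine in $x_{-i}$. The sum of the utilities telescopes to the linear function $2n_1a_1/3$. Hence the game is socially concave with equal weights.

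**Step II:** *If $|s_i|=1$ for at least three quarters of each group, then every $\epsilon$-NE has $a_H\ge1/2$.*

Suppose not, and let $k-1<H$ be the largest index with $a_{k-1}\ge1/2$. Then $a_{k+1}<1/2$, so $c_k>(\rho-1)/2=12\epsilon$. A player $i\in V_k$ can gain $(|s_i|-s_ix_i)c_k/3$, and therefore $s_ix_i\ge|s_i|-1/4$. Averaging over $V_k$ gives $a_k\ge1/2$, a contradiction.

**Step III:** *The coefficients can be chosen as in Step II so that the output has $a_H=0$.*

Let $x^1,\dots,x^T$ be the profiles played, and let $x^{T+1}=\dots=x^H$ denote the output. Once $x^t$ is chosen, we fix the coefficients of $V_t$ to be a vertex of the polytope
$$\Big\{s\in[-1,1]^{V_t}:\ \sum_{i\in V_t}s_ix_i^\tau=0\text{ for }\tau=1,\dots,t\Big\}.$$
This polytope contains $0$ and has only $t$ equality constraints. A vertex therefore has at least $n_t-t\ge3n_t/4$ coordinates equal to $\pm1$.

With this rule, $a_k(x^t)=0$ for every $k\ge t$, whichever profiles are chosen later. So in round $t$ the players in groups $k>t$ observe the zero function. The observations of the other groups depend only on coefficients that are already fixed. Thus every round can be answered consistently with the final game.

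In that game $a_H(x^{T+1})=0$, since $T+1\le H$. By Step II, the output is not an $\epsilon$-NE. $\square$
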